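# CROSS-VALIDATION IN ADDITIVE INTERACTIVE REGRESSION MODELS: OPTIMALITY WITHOUT RESTRICTIONS ON THE REGRESSORS

Claude

*Autonomous unpublished manuscript*

This paper studies series estimators of additive interactive regression (AIR) models whose truncation parameters are chosen by leave-one-out cross-validation (CV). Existing optimality results for CV require the leverages of the observations to be small or evenly balanced. We show that, for out-of-sample risk, all such requirements can be removed. It suffices to cap the CV terms whose leverage is close to one and to clip the final estimate at a bound on the regression function.

The main result is a finite sample bound. With sub-Gaussian errors, the mean integrated squared error is at most $1+\eta$ times that of the best series estimator, plus $C_\eta D/n$, where $D$ is the number of components. The bound holds for every distribution of the regressors, every choice of series functions, and heteroskedasticity of unknown form. For fixed $D$, any error moment beyond the fourth is enough. We also show that no selection rule satisfies such a bound for in-sample risk.

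## 1. INTRODUCTION

This paper is concerned with the data-driven truncation of series estimators of AIR models. It asks whether CV remains optimal when nothing is assumed about the distribution of the regressors.

Andrews and Whang [3] showed that series estimators of AIR models converge in mean average squared error (MASE) at a rate that does not depend on the number of regressors. A distinctive feature of their result is that the regressors are arbitrary. This feature is lost when the truncation parameters must be estimated under unknown heteroskedasticity. Of the three criteria they examine, only CV is then both feasible and optimal. Their theorem for CV requires every candidate model to have leverages that are bounded away from one and bounded by a multiple of their average (Assumptions A.9 and A.10 of [3]). Skewed regressors, thinly populated cells, and near dependence between regressors can all violate these conditions. In addition, the number of components is fixed, and the required number of error moments grows with it.

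Similar conditions appear throughout the literature. The results of [3] rest on those of Li [13] and Andrews [2]. Hansen [9] establishes optimality of CV for mean integrated squared error (MISE) when the largest leverage tends to zero. Navarro and Saumard [15] treat $V$-fold methods for strongly localized bases. Patil et al. [16] allow nonvanishing leverages in ridge regression, but take the regressors to be linear transformations of independent variables. For additive models of growing dimension, the rates of Ferrere, Gamboa, and Loubes [7] assume a joint density bounded above and below.

Results that do allow arbitrary regressors fall into three groups. Clipped least squares attains the usual rates, with constant or logarithmic factors lost; see Györfi et al. [8] and Mourtada, Vaškevičius, and Zhivotovskiy [14]. Sample splitting yields leading constants near one, but for estimators fitted to part of the data; see van der Vaart, Dudoit, and van der Laan [18] and Lecué and Mitchell [12]. Bounds for leave-one-out CV with a full-sample fit assume that the estimator is stable under deletion of an observation; see Kearns and Ron [11] and Bousquet and Elisseeff [5]. With arbitrary regressors, least squares need not be stable. One observation can change the entire fit.

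In this paper, we prove that CV is optimal with no condition on the regressors. The dimension of a candidate model may be comparable to the sample size or exceed it, its design matrix may be singular, and the number of components may grow. To our knowledge, this is the first oracle inequality with leading constant arbitrarily near one for leave-one-out CV of least squares that holds for all regressor distributions.

The main step is an exponential inequality that bounds out-of-sample loss by leave-one-out loss, with an error that is an arbitrarily small multiple of the model's rank and residual variation. Uniform convergence arguments give a large multiple of the rank, which is as big as the risk itself. Our argument gives a small random part of the sample a small positive weight. The weight is large enough to keep the fit stable and small enough for that part to serve as a validation sample.

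Section 2 describes the estimator and the assumptions. Section 3 proves the exponential inequality. Section 4 derives the finite sample bound. Section 5 gives asymptotic optimality and rates of convergence, and shows that MISE cannot be replaced by MASE.

## 2. SERIES ESTIMATORS AND THE CV CRITERION

The observations satisfy
$$Y_i=g(x_i)+U_i,\qquad i=1,\dots,n, \tag{2.1}$$
where $x_i\in\mathbb R^d$ has distribution $P$. An AIR model specifies $g=g_1+\dots+g_D$, where each component depends on a few of the regressors. We use this specification to construct estimators. It need not be correct, except in Theorem 3(b).

For each $j\le D$, let $z_{j1},z_{j2},\dots$ be arbitrary measurable functions. For a vector $k=(k_1,\dots,k_D)$ of nonnegative integers, let $Z_k(x)$ list the values $z_{jc}(x)$ with $c\le k_j$. Let $Z$ be the matrix with rows $Z_k(x_i)'$. The series estimator is
$$\hat g_k(x)=Z_k(x)'(Z'Z)^-Z'Y,$$
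for any generalized inverse. Let $H$ be the projection onto the column space of $Z$. Its rank is $r$, and its diagonal elements $h_i$ are the leverages. Put
$$e=(I-H)Y,\qquad b=(I-H)(g(x_1),\dots,g(x_n))'.$$
All of these depend on $k$. If $h_i<1$, the other observations determine a unique least squares prediction $p_i$ at $x_i$, and $Y_i-p_i=e_i/(1-h_i)$.

Fix constants $\delta$ and $K$. Let $\omega(h)$ equal one on $[0,1-2\delta]$, equal zero on $[1-\delta,1]$, and be linear in between. With $\omega_i=\omega(h_i)$, the criterion is
$$\mathrm{CV}(k)=\sum_{i=1}^n\Big\{\omega_i\frac{e_i^2}{(1-h_i)^2}+(1-\omega_i)(e_i^2+K)\Big\}. \tag{2.2}$$
Terms multiplied by $\omega_i=0$ are omitted. This is exactly the ordinary CV criterion whenever no leverage exceeds $1-2\delta$.

Let $\hat k$ minimize (2.2) over a nonempty set $\mathcal K$, which may depend on the regressors and may contain all $k$.¹ The final estimator is $\tilde g=[\hat g_{\hat k}]$, where $[u]$ is the point of $[-B,B]$ nearest to $u$. Its loss is $\mathrm{ISE}(\tilde g)=\int(\tilde g-g)^2dP$, and $\mathrm{MISE}(\tilde g)=E\,\mathrm{ISE}(\tilde g)$.

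**Assumption A.1.** The pairs $(x_i,Y_i)$ are i.i.d., $|g|\le B$, $E(U_i\mid x_i)=0$, and $0<\underline\sigma^2\le\sigma_i^2=E(U_i^2\mid x_i)\le\bar\sigma^2$.

**Assumption A.2.** For some $M<\infty$, either (i) $E(\exp(U_i^2/M)\mid x_i)\le2$, or (ii) $E(|U_i|^q\mid x_i)\le M$ for some $q>4$.

**Assumption A.3.** $K\ge4B^2+\bar\sigma^2$ and $0<\delta\le\underline\sigma^2/(8K)$.

Assumption A.3 concerns only the tuning constants. No assumption involves $P$ or the series functions. Below, $c$ and $C$ denote positive constants that depend only on the constants in A.1–A.3, and $C_\eta$ may depend on $\eta$ as well. The Euclidean norm is $\|\cdot\|$.

Let $\mathrm{MISE}_n(k)$ be the MISE of $\hat g_k$ based on $n$ observations. When $Z_k(x)$ is outside the row space of $Z$, least squares does not determine a prediction, and we count the loss at $x$ as $K$. Rare extrapolations can make $\mathrm{MISE}_n(k)$ infinite, so we use a more demanding benchmark. Define
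$$Q(k)=E\big(\mathrm{CV}(k)-\|U\|^2\mid x_1,\dots,x_n\big),\qquad \mathrm{CMISE}_{n-1}(k)=EQ(k)/n. \tag{2.3}$$
The "capped MISE" in (2.3) is the risk of the series estimator based on $n-1$ observations, with its loss reduced at points of extreme leverage.

**LEMMA 1.** *Under Assumptions A.1 and A.3,* (a) $c(r+\|b\|^2)\le Q(k)\le C(r+\|b\|^2)$, *and* (b) $\mathrm{CMISE}_{n-1}(k)\le\mathrm{MISE}_{n-1}(k)$.

**Proof of Lemma 1.** Condition on the regressors. We have $Q(k)=\sum_iQ_i$, where
$$Q_i=\omega_im_i+(1-\omega_i)(Ee_i^2-\sigma_i^2+K),\qquad m_i=E(p_i-g(x_i))^2=\frac{b_i^2+\sum_{l\ne i}H_{il}^2\sigma_l^2}{(1-h_i)^2}. \tag{2.4}$$
Since $\sum_{l\neq i}H_{il}^2=h_i(1-h_i)$ and $b_i^2\le Ee_i^2\le b_i^2+\bar\sigma^2$,
$$m_i\ge b_i^2+\underline\sigma^2h_i/(1-h_i),\qquad Ee_i^2-\sigma_i^2+K\ge b_i^2+4B^2. \tag{2.5}$$
Also, $\omega_i>0$ implies $1-h_i\ge\delta$, and $\omega_i<1$ implies $h_i\ge1/2$. Hence $c(h_i+b_i^2)\le Q_i\le C(h_i+b_i^2)$, which gives (a).

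If $1-2\delta<h_i<1$, then $m_i\ge\underline\sigma^2/(4\delta)\ge2K$ and $Ee_i^2=(1-h_i)^2(\sigma_i^2+m_i)\le\sigma_i^2+m_i/4$. Thus $Q_i\le m_i$ whenever $h_i<1$. If $h_i=1$, then $e_i=0$ and $Q_i\le K$. Taking expectations gives (b). ∎

## 3. LEAVE-ONE-OUT LOSS VERSUS OUT-OF-SAMPLE LOSS

This section treats a single linear model in a finite population. The only randomness is in the choice of the sample. We scale the data so that $B=1/2$.

There are $2n$ units, with arbitrary responses $y_i$ and targets $\gamma_i\in[-1/2,1/2]$. The loss from predicting $u$ at unit $i$ is $\ell_i(u)=([u]-\gamma_i)^2\le1$. The model is any linear subspace $V\subset\mathbb R^{2n}$. The sample $S$ is a uniformly random set of $n$ units. Let $\hat f\in V$ be a least squares fit on $S$, and define $H,r,h_i,e_i,p_i$ as before.

Call a unit *estimable* if every $f\in V$ that vanishes on $S$ vanishes at that unit. Define
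$$L_{\rm new}=\sum_{i\notin S}\begin{cases}\ell_i(\hat f_i)&i\text{ estimable}\\1&\text{otherwise,}\end{cases}\qquad L_{\rm loo}=\sum_{i\in S}a_i,\qquad a_i=\begin{cases}\ell_i(p_i)&h_i\le1-\delta\\1&\text{otherwise.}\end{cases}$$

The leverage of $i$ in a set $S'\ni i$ is $\max_{f\in V}f_i^2/\sum_{l\in S'}f_l^2$, with $0/0=0$. It decreases as $S'$ grows and increases as $V$ grows. For $i\in S$, let $\bar h_i$ be the expected leverage of $i$ when each other member of $S$ is retained independently with probability $1/2$. Leverages sum to the rank, so
$$h_i\le\bar h_i\le1,\qquad \sum_{i\in S}\bar h_i\le2r. \tag{3.1}$$
Put $R=\sum_{i\in S}\bar h_i(1+e_i^2)$.

**THEOREM 1.** *For $0<\eta<1$, there is a constant $C_\eta$, depending only on $\eta$ and $\delta$, such that for every $t\ge1$, with probability at least $1-8e^{-t}$,*
$$L_{\rm new}\le(1+\eta)L_{\rm loo}+\eta R+C_\eta t. \tag{3.2}$$

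**Comment 1.** In the regression model, $L_{\rm loo}$ and $R$ are both at most of the order of $Q(k)$. The small coefficient on $R$ is what produces a leading constant near one. The exponential tail is what permits exponentially many candidate models.

**Comment 2.** The proof uses the following PAC-Bayesian lemma. The method is standard; see Catoni [6], who also treats comparisons with a second sample. Gaussian perturbations are applied to least squares by Audibert and Catoni [4], and priors built from part of the sample are used by Ambroladze et al. [1]. In our version, the center of the prior may depend on some of the validation units themselves.

**LEMMA 2.** *Let $T$ be a uniformly random $m$-subset of a finite set $\Omega$, let $J\subset\Omega$, and let $0<\theta<1$. For $i\in J$, let $f\mapsto f_i$ be a linear functional on a Euclidean space $F$, with squared norm $v_i\le1/\theta$. For $i\in J$, let $\phi_i(f)\in[0,1]$ be such that $\sqrt{\phi_i(f)}$ is a 1-Lipschitz function of $f_i$. For $i\notin J$, let $\phi_i(f)$ equal a constant $\phi_*\in[0,1]$. Let $f^*\in F$ be any function of $T\setminus J$. Then, with probability at least $1-2e^{-t}$, every $f\in F$ satisfies*
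$$(1-\theta)^3\frac m{|\Omega|}\sum_{i\in\Omega}\phi_i(f)\le(1+\theta)\sum_{i\in T}\phi_i(f)+3\theta\sum_{i\in T\cap J}v_i+\frac{\|f-f^*\|^2}{\theta^3}+\frac t\theta.$$

**Proof of Lemma 2.** A bar denotes an average over $\Omega$. By Hoeffding [10, Theorem 4], the expectation of a convex function of a sample sum is no larger without replacement than with replacement. Since $e^{-\theta u}\le1-\theta(1-\theta)u$ on $[0,2]$, every $\psi:\Omega\to[0,2]$ satisfies
$$E\exp\Big(\theta(1-\theta)m\bar\psi-\theta\sum_T\psi_i\Big)\le1. \tag{3.3}$$
Let $\psi_i(f)=\phi_i(f)+\theta v_i$ on $J$ and $\psi_i(f)=\phi_*$ off $J$. Put
$$X(f)=\theta(1-\theta)^2m\bar\psi(f)-\theta\sum_T\psi_i(f).$$

Fix $\zeta\in F$ and condition on $T\setminus J$. Let $\mu\in[0,2]$ be the average of $\psi_i(f^*+\zeta)$ over $J$. Let $\psi^\mu$ equal $\mu$ on $J$ and $\phi_*$ off $J$. Applying (3.3) within $J$, and writing $\theta'=\theta(1-\theta)$, gives
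$$E\big(e^{X(f^*+\zeta)}\mid T\setminus J\big)\le\exp\Big(\theta'(1-\theta)m\overline{\psi^\mu}-\theta'\sum_T\psi_i^\mu\Big).$$
The right side is convex in $\mu$, so it is at most the sum of its values at $\mu=0$ and $\mu=2$. Each of these has expectation at most one, by (3.3) with $\theta'$. Hence $Ee^{X(f^*+\zeta)}\le2$.

Now let $\zeta\sim N(0,\theta^2I)$. By Markov's inequality, $E_\zeta e^{X(f^*+\zeta)}\le e^t$ with probability at least $1-2e^{-t}$. On this event, the variational inequality for relative entropy gives, for all $f$,
$$E_\zeta X(f+\zeta)\le\|f-f^*\|^2/(2\theta^2)+t.$$
For $i\in J$, the Lipschitz condition implies
$$(1-\theta)\phi_i(f)-\zeta_i^2/\theta\le\phi_i(f+\zeta)\le(1+\theta)\phi_i(f)+2\zeta_i^2/\theta.$$
Since $E\zeta_i^2=\theta^2v_i$, we obtain $(1-\theta)\phi_i(f)\le E_\zeta\psi_i(f+\zeta)\le(1+\theta)\phi_i(f)+3\theta v_i$. Substitution gives the result. ∎

**Proof of Theorem 1.** In this proof, $C$ depends only on $\delta$. Let $\theta\le\delta/4$ be small, and set
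$$\lambda=\theta^2,\qquad\beta=\theta^{12}.$$
Since $L_{\rm new}\le n$, we may assume that $n$ exceeds any given constant depending on $\theta$.

Assign the members of $S$ independently to four sets $S_1,T_+,T_-,S_0$, with probabilities $\theta$, $\beta/2$, $\beta/2$, and $1-\theta-\beta$. Let $T=T_+\cup T_-$. In Steps 1–3, expectations are over this assignment, with $S$ fixed.

*Step 1: Leverages relative to $S_0$.* Let $\|f\|_0^2=\sum_{S_0}f_i^2$. Let $F$ be the restriction of $V$ to $S_0$, with this norm. For every unit in the population, put
$$v_i=\sup\{f_i^2:f\in V,\ \|f\|_0\le1\}\in[0,\infty],\qquad J=\{i:v_i\le2/\delta\}.$$
Units in $J$ are estimable. Evaluation at $i\in J$ is a linear functional on $F$ with squared norm $v_i$.

For $i\in S$, let $h_i^0$ be the leverage of $i$ in $S_0\cup\{i\}$. It is independent of the assignment of $i$. It satisfies $h_i^0\ge h_i$ and $Eh_i^0\le\bar h_i$, and it equals $v_i/(1+v_i)$ when $i\notin S_0$. Since $\sum_{S_0}h_i^0\le r$, we have $(1-2\theta)\sum_SEh_i^0\le r$. Therefore
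$$\sum_SE(h_i^0-h_i)\le4\theta r.$$
If $i\in T\setminus J$ and $h_i\le1-\delta$, then $h_i^0-h_i\ge\delta/2$. If $i\in(S\setminus S_0)\cap J$, then $v_i\le3h_i^0/\delta$ and $1-h_i\ge\delta/3$. As $r\le R$, it follows that
$$E\,\#\{i\in T\setminus J:h_i\le1-\delta\}\le C\beta\theta R,\qquad E\sum_{T\cap J}v_i(1+e_i^2)\le C\beta R,\qquad E\sum_{S_1\cap J}v_i\le C\theta R. \tag{3.4}$$

*Step 2: Downweighting $T$.* Let $f^\lambda$ be a weighted least squares fit, with weights $w_i=\lambda$ on $T$ and $w_i=1$ on $S\setminus T$. We show that $f^\lambda$ is close to $\hat f$ on $S$ as a whole, and close to the leave-one-out predictions on $T$.

Let $\rho=y-f^\lambda$ on $S$, and let $1_T$ be the coordinate projection onto $T$. The normal equations give $\rho=e+(1-\lambda)H1_T\rho$. Put
$$\Delta=\operatorname{diag}(h_i),\qquad O=H-\Delta,\qquad u_i=\frac{e_i}{1-(1-\lambda)h_i}.$$
Then $u=e+(1-\lambda)\Delta u$, and so
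$$\big(I-(1-\lambda)H_{TT}\big)(\rho_T-u_T)=(1-\lambda)O_{TT}u_T.$$
The matrix on the left has all eigenvalues at least $\lambda$.

Because $He=0$, we have $\|Hu\|\le\|\Delta u\|$ and $\|Ou\|\le2\|\Delta u\|$. Moreover, $\|\Delta u\|^2\le\sum h_iu_i^2\le R/\lambda^2$, and $\sum_iH_{il}^2=h_l$. Computing means and variances gives
$$E\|O_{TT}u_T\|^2\le\beta^3\|Ou\|^2+\beta^2\sum h_lu_l^2\le5\beta^2R/\lambda^2,$$
$$E\|H1_Tu\|^2\le\beta^2\|Hu\|^2+\beta\sum h_lu_l^2\le2\beta R/\lambda^2.$$
The first of these implies
$$E\|\rho_T-u_T\|^2\le5\beta^2R/\lambda^4=5\beta\theta^4R. \tag{3.5}$$
On $S$, we have $\hat f-f^\lambda=(1-\lambda)H1_T\rho$. If $h_i\le1-\delta$, then $f_i^\lambda-p_i=e_i/(1-h_i)-\rho_i$ and $|u_i-e_i/(1-h_i)|\le\lambda h_i|e_i|/\delta^2$. Consequently,
$$E\sum_S(\hat f_i-f_i^\lambda)^2\le C\theta^8R,\qquad E\sum_{i\in T:\,h_i\le1-\delta}(f_i^\lambda-p_i)^2\le C\beta\theta^4R. \tag{3.6}$$

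*Step 3: A nearby fit that ignores $T_+\cap J$.* Let $\varepsilon_i=\pm1$ for $i\in T_\pm$. Let $f^*$ be a fit with weights $w_i^*=\lambda(1-\varepsilon_i)$ on $T\cap J$ and $w_i^*=w_i$ on the rest of $S$. Given $S_0,S_1,T_-$, this fit is a function of $T_+\setminus J$, as an element of $F$.

For $f=f^\lambda-f^*$, the two sets of normal equations give
$$\|f\|_0^2\le\sum_Sw_i^*f_i^2=\sum_S(w_i-w_i^*)\rho_if_i=\lambda\sum_{T\cap J}\varepsilon_i\rho_if_i.$$
Thus $\|f\|_0$ is at most the norm of the linear functional on the right. Given $S_0,S_1,T$, the signs are independent and symmetric, while $\rho$ and $J$ are fixed. Hence
$$E\|f^\lambda-f^*\|_0^2\le\lambda^2E\sum_{T\cap J}v_i\rho_i^2\le C\beta\theta^4R. \tag{3.7}$$
The last inequality uses (3.4), (3.5), and the bounds $|u_i|\le3|e_i|/\delta$ and $v_i\le2/\delta$ on $T\cap J$.

*Step 4: Validation.* Let $\mathcal E$ be the event that the six random quantities in (3.4), (3.6), and (3.7) are at most 20 times their stated bounds, and that
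$$\sum_{T_+}a_i\le(1+\theta)\frac\beta2L_{\rm loo}+\frac C\theta,\qquad |T_+|\ge(1-\theta)\frac{\beta n}2,\qquad|S_1|\ge\frac{\theta n}2.$$
By the inequalities of Markov and Chebyshev, $\Pr(\mathcal E\mid S)\ge1/2$ for every $S$.

We now use the randomness of $S$. Given $S_0,S_1,T_-$, the set $T_+$ is a uniformly random subset of $\Omega=T_+\cup S^c$ of known size. Apply Lemma 2 with the center $f^*$ of Step 3, with $\phi_i(f)=\ell_i(f_i)$ on $J$, and with $\phi_*=1$. Note that
$$\sum_{T_+}\phi_i(f^\lambda)\le(1+\theta)\sum_{T_+}a_i+\frac2\theta\sum_{i\in T:\,h_i\le1-\delta}(f_i^\lambda-p_i)^2+\#\{i\in T\setminus J:h_i\le1-\delta\}.$$
On $\mathcal E$, we have $|T_+|/|\Omega|\ge(1-\theta)^2\beta/2$. The conclusion of the lemma at $f=f^\lambda$ then yields
$$\sum_{i\notin S}\phi_i(f^\lambda)\le(1+C\theta)L_{\rm loo}+C\theta R+C\theta^{-13}t. \tag{3.8}$$

Similarly, given $S_0,T_+,T_-$, the set $S_1$ is a uniformly random subset of $S_1\cup S^c$. Apply Lemma 2 again, with center zero, loss $\min(1,f_i^2)$ on $J$, and loss zero off $J$. On $\mathcal E$, its conclusion at $f=\hat f-f^\lambda$ yields
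$$\sum_{i\in J\setminus S}\min\{1,(\hat f_i-f_i^\lambda)^2\}\le C\theta R+C\theta^{-2}t. \tag{3.9}$$

We have $L_{\rm new}\le\sum_{i\notin S}\phi_i(\hat f)$. For $i\in J$,
$$\phi_i(\hat f)\le(1+\sqrt\theta)\phi_i(f^\lambda)+2\theta^{-1/2}\min\{1,(\hat f_i-f_i^\lambda)^2\}.$$
Thus (3.8) and (3.9) imply
$$L_{\rm new}\le(1+C\sqrt\theta)L_{\rm loo}+C\sqrt\theta R+C\theta^{-13}t,$$
which is (3.2) when $\theta$ is small enough.

The event that (3.2) fails depends only on $S$. Its intersection with $\mathcal E$ has probability at most $4e^{-t}$, by the two applications of Lemma 2. Since $\Pr(\mathcal E\mid S)\ge1/2$, its probability is at most $8e^{-t}$. ∎

## 4. A FINITE SAMPLE BOUND FOR CROSS-VALIDATION

We return to model (2.1) and state the main result.

**THEOREM 2.** *Suppose Assumptions A.1 and A.3 hold, and let $0<\eta<1$.*

(a) *Under Assumption A.2*(i),
$$E\Big(n\,\mathrm{ISE}(\tilde g)-(1+\eta)\min_{k\in\mathcal K}Q(k)\Big)_+\le C_\eta D. \tag{4.1}$$
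*In particular, if $\mathcal K$ is nonrandom,*
$$\mathrm{MISE}(\tilde g)\le(1+\eta)\inf_{k\in\mathcal K}\mathrm{CMISE}_{n-1}(k)+\frac{C_\eta D}n\le(1+\eta)\inf_{k\in\mathcal K}\mathrm{MISE}_{n-1}(k)+\frac{C_\eta D}n. \tag{4.2}$$

(b) *Under Assumption A.2*(ii), *the same conclusions hold with $C_\eta$ allowed to depend on $D$.*

**Comment 1.** The constant in part (a) does not depend on $n$, $d$, $D$, $P$, or the series functions.² Choosing $D$ truncation parameters therefore adds a term of the same order as estimating $D$ more coefficients. In an AIR model of order $A$, $D$ is at most of order $d^A$. In this sense, automatic truncation does not bring back the curse of dimensionality.

**Comment 2.** One may let $\mathcal K$ consist of the models whose leverages are all at most $1-2\delta$. Then $\hat k$ is the ordinary CV choice, and (4.1) holds however unbalanced the leverages are. The cap in (2.2) allows the remaining models to compete as well.

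**Comment 3.** If all leverages of model $k$ are at most $h\le1-2\delta$, then (2.4) shows that $Q(k)/n$ lies between $1-h$ and $(1-h)^{-2}$ times the conditional MASE. Our benchmark thus agrees with that of [3] when leverages vanish.

The proof uses a count of the distinct models. On any finite set of points, let $V_j$ be the span of the first $k_j$ functions of component $j$. For each $j$, these spaces are nested. By induction, $V=V_1+\dots+V_D$ is therefore determined by the $D$ increments
$$\dim(V_1+\dots+V_j)-\dim(V_1+\dots+V_{j-1}).$$
Summing over distinct spaces gives, for every $\nu>0$,
$$\sum_Ve^{-\nu\dim V}\le(1-e^{-\nu})^{-D}. \tag{4.3}$$

We continue to take $B=1/2$. Define $L_{\rm loo}(k)$ and $R(k)$ as in Section 3, with $y_i=Y_i$ and $\gamma_i=g(x_i)$.

**LEMMA 3.** *Under Assumptions A.1–A.3, there is a random variable $\xi\ge0$ such that, for all $k$,*
$$\big|\mathrm{CV}(k)-\|U\|^2-Q(k)\big|\le\eta Q(k)+\xi,\qquad L_{\rm loo}(k)\le(1+\eta)Q(k)+\xi,\qquad R(k)\le CQ(k)+\xi.$$
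*It satisfies $E\xi\le C_\eta D$, where $C_\eta$ may depend on $D$ under A.2*(ii).

**Proof of Lemma 3.** Condition on the regressors. Say that a polynomial $\langle l,U\rangle+\langle U,GU\rangle$ has *size $s$* if $\|G\|_{\rm op}\le C$ and $\|l\|^2+\operatorname{tr}G'G\le Cs$.

We have
$$L_{\rm loo}\le\tilde L=\sum_i\{\omega_i(p_i-g(x_i))^2+1-\omega_i\},$$
and $E\tilde L\le Q$ by (2.4) and (2.5). Put $\chi=b-HU$. Then $e=U+\chi$ and $p_i-g(x_i)=-(\chi_i+h_iU_i)/(1-h_i)$. Up to nonrandom terms, both $\mathrm{CV}-\|U\|^2$ and $\tilde L$ therefore have the form
$$\langle\chi,\Phi\chi\rangle+\langle\chi,\Psi U\rangle+\langle U,\Gamma U\rangle.$$
Here $\Phi,\Psi,\Gamma$ are diagonal. Their $i$th entries are fixed Lipschitz functions of $h_i$, and the function for $\Gamma$ vanishes at zero. The random part is
$$W=\langle b,(\Psi-2\Phi H)U\rangle+\langle U,(H\Phi H-H\Psi+\Gamma)U\rangle, \tag{4.4}$$
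which has size $r+\|b\|^2$. By (3.1),
$$R\le2r+3\|b\|^2+3R',\qquad R'=\|HU\|^2+\sum_i\bar h_iU_i^2,$$
where $R'$ has size $r$ and mean at most $Cr$. In view of Lemma 1(a), it suffices to show that $|W-EW|\le\eta Q+\xi$ and $R'\le CQ+\xi$ for all $k$.

*Case (i).* The Hanson–Wright inequality (Rudelson and Vershynin [17]) and the sub-Gaussian tail bound show that a polynomial of size $s$ differs from its mean by more than $C(\sqrt{st}+t)$ with probability at most $4e^{-t}$. Apply this to each distinct column space, replacing $t$ by
$$\nu r-D\log(1-e^{-\nu})+t.$$
Use $r+\|b\|^2\le CQ$ and take $\nu$ small, depending on $\eta$. By (4.3), all deviations are at most $\eta Q+C_\eta(D+t)$, except with probability $Ce^{-t}$. Integration over $t$ gives the result.

*Case (ii).* By Whittle [19, Theorem 2], a polynomial $X$ of size $s$ satisfies $E|X-EX|^{q/2}\le Cs^{q/4}$. Hence, for $0<\kappa<1$,
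$$E\big(|X-EX|-\kappa^2s\big)_+\le C_\kappa s^{1-q/4}. \tag{4.5}$$

Fix $s\in\{1,2,4,\dots\}$ and consider the models with $s/2<1+r+\|b\|^2\le s$. Divide the possible dimensions of each $V_j$ into blocks of $\lfloor\kappa^2s/D\rfloor+1$ consecutive integers. This sorts the models into groups, whose number is bounded in terms of $\kappa$ and $D$.

Within a group, the ends of the blocks define projections $H^-\le H\le H^+$. The projection $\Pi=H^+-H^-$ has rank at most $\kappa^2s$, and $H^+$ has rank at most $2s$. Choose one member of the group, marked by the subscript $\circ$. For any other member,
$$H-H_\circ=\Pi(H-H_\circ)\Pi,\qquad b-b_\circ=\Pi(b-b_\circ).$$
The $i$th entries of $\Phi-\Phi_\circ$, $\Psi-\Psi_\circ$, and $\Gamma-\Gamma_\circ$ are at most $C\Pi_{ii}$ in absolute value. Expanding (4.4) gives
$$\begin{aligned}W-W_\circ={}&\langle b-b_\circ,(\Psi_\circ-2\Phi_\circ H_\circ)U\rangle\\&+\langle b,(\Psi-\Psi_\circ)U-2(\Phi-\Phi_\circ)H_\circ U-2\Phi(H-H_\circ)U\rangle\\&+\langle(H-H_\circ)U,\Phi(H+H_\circ)U-\Psi_\circ U\rangle+\langle H_\circ U,(\Phi-\Phi_\circ)H_\circ U\rangle\\&-\langle HU,(\Psi-\Psi_\circ)U\rangle+\langle U,(\Gamma-\Gamma_\circ)U\rangle.\end{aligned}$$
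Define
$$N=\|\Pi U\|^2+\|\Pi\Psi_\circ U\|^2+\|\Pi\Phi_\circ H_\circ U\|^2+\sum_i\Pi_{ii}\{U_i^2+(H_\circ U)_i^2\}.$$
This polynomial has size $s$ and mean at most $C\kappa^2s$. The Cauchy–Schwarz inequality, applied to each term above, gives
$$|W-W_\circ|\le C\{\kappa(s+\|H^+U\|^2)+N/\kappa\}.$$
The right side is common to the whole group and has mean at most $C\kappa s$. Also, by monotonicity, $R'$ is at most its value $R'_+$ for $H^+$, whose mean is at most $Cs$.

Let $\xi_s$ be the sum of $(C/\kappa)(|X-EX|-\kappa^2s)_+$ over all groups, both versions of $W$, and $X\in\{W_\circ,N,\|H^+U\|^2,R'_+\}$. Then every model under consideration satisfies
$$|W-EW|\le C\kappa s+\xi_s,\qquad R'\le Cs+\xi_s.$$
Since $q>4$, (4.5) bounds $\sum_sE\xi_s$ by a constant depending on $\kappa$ and $D$. Use $s\le C(1+Q)$ and take $\kappa$ small. ∎

**Proof of Theorem 2.** We may take $\eta\le1/2$. Generate the data by drawing $2n$ i.i.d. observations and retaining a uniformly random half. Conditional on all $2n$ observations, each $k$ defines a fixed subspace $V\subset\mathbb R^{2n}$.

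Apply Theorem 1 to each distinct $V$, with $t$ replaced by
$$\nu\dim V-D\log(1-e^{-\nu})+t,\qquad\nu=\eta/C_\eta.$$
By (4.3) and integration over $t$, there is $\xi_1\ge0$ with $E\xi_1\le C_\eta D$ such that, for all $k$,
$$L_{\rm new}\le(1+\eta)L_{\rm loo}+\eta R+\eta\dim V+\xi_1.$$
The elements of $V$ that vanish on the sample are supported on nonestimable units. Hence $\dim V\le r+L_{\rm new}$. Lemmas 1 and 3 now give, for all $k$,
$$L_{\rm new}(k)\le(1+C\eta)Q(k)+C(\xi+\xi_1).$$
Since $\hat k$ minimizes CV, Lemma 3 also gives
$$(1-\eta)Q(\hat k)\le(1+\eta)\min_{\mathcal K}Q(k)+2\xi.$$
Therefore
$$E\Big(L_{\rm new}(\hat k)-(1+C\eta)\min_{\mathcal K}Q(k)\Big)_+\le C_\eta D.$$

The discarded half is independent of the sample. The conditional mean of $L_{\rm new}(\hat k)$ given the sample is thus at least $n\,\mathrm{ISE}(\tilde g)$. Jensen's inequality and a rescaling of $\eta$ yield (4.1). Equation (2.3) and Lemma 1(b) then yield (4.2). ∎

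## 5. ASYMPTOTIC OPTIMALITY

### 5.1. Integrated Squared Error

Let $\mathcal K$ contain all $k$. The constants in Assumptions A.1–A.3 are held fixed. The distribution of the data, the series functions, $d$, and $D$ may change with $n$, except that $D$ is fixed under A.2(ii). Let $\mathcal R_n$ denote either $\inf_k\mathrm{MISE}_n(k)$ or $\inf_k\mathrm{CMISE}_n(k)$.

**THEOREM 3.** *Suppose Assumptions A.1–A.3 hold.*

(a) *If $\mathcal R_n\to0$ and $n\mathcal R_n/D\to\infty$, then*
$$\limsup_{n\to\infty}\mathrm{MISE}(\tilde g)/\mathcal R_n\le1.$$

(b) *Suppose $g=\sum_jg_j$. Suppose also that, for fixed $M_0,\alpha>0$ and all $j,m$, the $L^2(P)$ distance from $g_j$ to the span of $z_{j1},\dots,z_{jm}$ is at most $M_0m^{-\alpha}$. Then*
$$\mathrm{MISE}(\tilde g)=O\big(D^{(2\alpha+2)/(2\alpha+1)}n^{-2\alpha/(2\alpha+1)}\big).$$

**Comment 1.** For fixed $D$, the conditions of part (a) say that the best series estimator is consistent and converges more slowly than a parametric estimator. They correspond to Assumptions A.6 and A.4 of [3]. Nothing corresponds to Assumptions A.9 and A.10.

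**Comment 2.** The numerator in part (a) is the actual risk after selection. It is not the fixed-$k$ risk function evaluated at $\hat k$. The denominator is the best attainable risk; we do not claim optimality relative to the smallest realized loss.

**Comment 3.** For fixed $D$, part (b) gives the rate of [3], now out of sample. It is attained for every $P$ and without knowledge of $\alpha$.

**Proof of Theorem 3.** For (a), it remains to pass from $n-1$ to $n$ in (4.2). Choose $k$ with $\mathrm{CMISE}_n(k)\le\mathcal R_n+1/n$, and consider a sample of size $n+1$. Let $\Sigma=\operatorname{diag}(\sigma_i^2)$, and let $\tau_i$ be the $i$th diagonal element of $(I-H)\Sigma(I-H)$. Then
$$Q_i=\varphi(h_i)(b_i^2+\tau_i)-\sigma_i^2+K(1-\omega(h_i))\ge0,$$
where $\varphi(h)=\omega(h)/(1-h)^2+1-\omega(h)$ is Lipschitz.

Delete observation $l$. If $h_l=1$, the other terms are unchanged. Otherwise, let $u$ be the $l$th column of $I-H$, scaled to unit length. The new residual projection is $I-H-uu'$, with its zero row and column removed, and $\sum_{i\ne l}u_i^2=h_l$. Summed over $i\ne l$, the absolute changes in $h_i$, $b_i^2$, and $\tau_i$ are at most
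$$h_l,\qquad3\sqrt{h_l}\,\|b\|^2,\qquad3\sqrt{h_l}\,\bar\sigma^2,$$
respectively. Thus $Q$ increases by at most $C\sqrt{h_l}(1+\|b\|^2)$. Averaging over $l$ gives
$$n\,\mathrm{CMISE}_{n-1}(k)\le(n+1)\mathrm{CMISE}_n(k)+CE\big\{\sqrt{r/n}\,(1+\|b\|^2)\big\}.$$

By Lemma 1, $Er+E\|b\|^2\le C(n\mathcal R_n+1)=o(n)$. Changing one observation changes $r$ by at most one. The bounded differences inequality therefore gives $\Pr(r>Er+n^{3/4})\le e^{-\sqrt n}$. Since $\|b\|^2\le(n+1)B^2$, the last term in the display is $o(n\mathcal R_n)+O(1)$. Theorem 2 now gives (a), because $\eta$ is arbitrary.

For (b), take every $k_j=m$. Lemma 1(a) gives
$$\mathrm{CMISE}_{n-1}(k)\le C(Dm/n+D^2M_0^2m^{-2\alpha}).$$
Set $m=\lceil(Dn)^{1/(2\alpha+1)}\rceil$ and apply (4.2). ∎

### 5.2. Average Squared Error

Let $\mathrm{MASE}(f)=En^{-1}\sum_i(f(x_i)-g(x_i))^2$. The next result shows that (4.2) fails for this criterion, whatever rule is used to select $k$.

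**THEOREM 4.** *Let $d=D=1$, and let $P$ be uniform on $[0,1]$. Let the series functions be the indicators of $n$ equal subintervals. For all large $n$ and every data-dependent $\hat k$, there is a model with $|g|\le1$, $|U_i|\le3/2$, and $\sigma_i^2\ge1/4$ in which*
$$\mathrm{MASE}(\hat g_{\hat k})\ge\tfrac32\min_k\mathrm{MASE}(\hat g_k)+\tfrac1{10}.$$

**Comment.** At a point of substantial leverage, the data cannot distinguish noise from local variation in $g$. The distinction affects the ranking of models by in-sample loss. Theorem 2 shows that it is no obstacle to out-of-sample optimality.

**Proof of Theorem 4.** Let $\varepsilon_i,\varepsilon_i'$ be independent random signs. In Model I, $g=0$ and $U_i=\varepsilon_i+\varepsilon_i'/2$. In Model II, $U_i=\varepsilon_i'/2$, and $g$ is drawn by assigning independent signs to $n^3$ equal subintervals. With probability $1-O(1/n)$, no two observations share one of these small subintervals. The laws of the data therefore differ by $O(1/n)$ in total variation.

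The rank $r(k)$ is the number of occupied intervals among the first $k$. Given the regressors, on the event just described, the contributions of different intervals to $\|HU\|^2$ and $\|Hg\|^2$ are independent and have bounded variances. By Doob's maximal inequality, the total squared errors in the two models are
$$\|HU\|^2=\tfrac54r(k)+O(\sqrt n),\qquad n-\|Hg\|^2+\|HU\|^2=n-\tfrac34r(k)+O(\sqrt n).$$
Here the remainders have expected maximum over $k$ of order $\sqrt n$.

Let $\pi=Er(\hat k)/n$ in Model I. If $\pi\ge0.1$, the rule has MASE at least $0.125-o(1)$ in that model, while $k=0$ has MASE zero.

If $\pi<0.1$, its MASE in Model II, averaged over $g$, is at least $0.925-o(1)$. The corresponding average for $k=n$ tends to $1-\frac34(1-e^{-1})<0.53$. The stated inequality therefore holds for some realization of $g$. ∎

## NOTES

1. The criterion depends on $k$ only through the column space of $Z$, of which there are finitely many. The minimum is therefore attained. Ties are broken by a fixed ordering.

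2. The constants are large and have not been optimized. The proof of Theorem 1 gives $C_\eta=O(\eta^{-26})$ for fixed $\delta$. The random partition and the weights in that proof are analytical devices and play no part in computing the estimator.
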